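# Sharp Coverage Limits of Decentralized Equilibrium-Set Stability Certificates on DQ Voltage–Current Ports

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input–output differential passivity (IODP) is designed to certify many equilibria of a power system with one family of local conditions. This paper determines how far that design can be extended when arbitrary fixed supply rates on the DQ voltage and current differentials are allowed. Consider droop buses with constant voltage magnitudes on a connected resistive–inductive network with a phase reference, and a line-angle bound $\gamma$ under which all synchronizing coefficients are positive. Every operating point within the bound can be certified individually. One certificate covers them all if and only if an explicit matrix is positive definite. On a uniform lossless feeder of $N$ buses with one infinite bus and no angle feedback, the certifiable limit is exactly $\pi/(2N)$, whereas the stability limit is $\pi/2$. With bounded degrees and comparable susceptances, a certificate accepts independent uniform bus angles with exponentially small probability unless the total phase anchoring is of order $N$. If the lines are also lossless, an infinite bus is present, and the anchoring is bounded, the optimal probability is $N^{-\Theta(N)}$. For arbitrary devices on a reciprocal network, we give a sharp bound on the rotation-invariant regions of Krasovskii-type certificates.

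**Note to Practitioners.** Certified regions are attractive because they are computed once and reused as the dispatch changes. For the models studied here, regions derived from DQ voltage and current differentials remain useful in a large grid only if the grid has proportionally large access to a common phase reference. A single infinite bus is not enough, and better storage functions do not help. For voltage-regulated droop buses, one eigenvalue computation decides whether a desired operating range can be certified.

## I. Introduction

Renewable generation moves the operating point of a power system continually, so a stability certificate is most valuable when it survives a change of dispatch. Yang, Yang and Liu [1] pursue this goal through IODP. Each device satisfies a dissipation inequality in the derivatives of its voltage and current on a local region. A scenario is accepted when every local equilibrium lies in its region. On a 39-bus system they observe little conservatism, and they name its further reduction as future work. This leads to our question: how many stable operating points can one certificate of this kind accept, after all its ingredients have been optimized?

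Several frameworks already enlarge the available supply rates. They include Krasovskii passivity [2], delta dissipativity [3], and local delta dissipativity [4], which allows an arbitrary quadratic supply at each bus. He and Dörfler [5] offset the passivity shortage of converters by the excess that an infinite bus gives the network. These conditions are sufficient, and they leave open what a better choice could achieve.

Some obstructions are also known. Power-regulating converters fail to be passive or sectorial at low frequencies in the DQ frame [6], [7]. Hallinan and Lestas [8] attribute the low-frequency failure of their decentralized conditions to the absence of a stiff voltage source. Relative degree gives a separate obstruction [9]. All of these already appear at a single operating point. In polar coordinates, [10] studies the effect of loading on a particular local criterion, and [11] quantifies the conservatism of local criteria for lossless grids. The obstruction found here persists with an infinite bus and when every point is certifiable by itself. It comes from sharing one certificate among different points.

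The contributions are as follows.

- **An exact limit for equilibrium sets.** For voltage-regulated buses on lossy networks, we give a matrix condition that is necessary for any differential certificate to cover a line-angle envelope. For zero or sufficiently small inertia it is also sufficient (Theorem 4).
- **Coverage bounds for random scenarios.** For the same buses, with bounded degrees and comparable susceptances, the acceptance probability is exponentially small unless the anchoring grows linearly in $N$ (Theorem 6). For lossless droop networks with an infinite bus and bounded anchoring, its optimal order is $N^{-\Theta(N)}$ (Theorem 8).
- **A limit for arbitrary devices.** We bound the rotation-invariant regions of Krasovskii-type certificates on any reciprocal network. For rotationally symmetric devices, this bounds from below the bias of the scalar-block passivation controller of [1] (Theorem 9).

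Section II states the model, and Section III defines certificates and derives their basic restriction. Section IV proves the limits for voltage-regulated networks. Section V treats general devices, Section VI evaluates the bounds on a feeder, and Section VII concludes.

*Notations:* We identify $\mathbb R^2$ with $\mathbb C$ and write $j=\sqrt{-1}$. Norms are Euclidean, $\mathbf e_i$ is a coordinate vector, and $\mathrm{Id}$ is the identity. A *Z-matrix* is a real square matrix with nonpositive off-diagonal entries. For such a matrix, $\lambda(A)$ is the least real part of an eigenvalue. We use these standard facts [12]:

- $\lambda(A)$ is itself an eigenvalue. It is continuous and nondecreasing in the entries, and it does not decrease on passing to a principal submatrix.
- If $A$ is irreducible and its row sums are nonnegative and not all zero, then $WA+A^{\mathrm T}W\succ0$ for some positive diagonal $W$.

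## II. Problem Formulation

This section introduces the general model and the class of networks for which the limit will be computed exactly.

### A. Power System Model

Let $\mathcal V=\{1,\dots,N\}$ be the device buses. There may also be infinite buses, whose voltages are constant. The DQ voltages and injected currents on $\mathcal V$ satisfy

$$I=YV+I^0,\qquad Y=Y^{\mathrm T}\in\mathbb C^{N\times N},\tag{1}$$

where $I^0$ is the contribution of the infinite buses. Device $i$ is

$$\dot x_i=f_i(x_i,u_i,p_i),\qquad y_i=h_i(x_i,u_i,p_i),\tag{2}$$

with $(u_i,y_i)=(V_i,-I_i)$ or $(-I_i,V_i)$. The maps are $C^1$ in $(x_i,u_i)$, and a static device has no state. The constant $p_i$ describes the scenario, for example through a power setpoint or a load level.

A *local equilibrium* is a triple $(x_i,u_i,p_i)$ with $f_i=0$. An *operating point* consists of one local equilibrium per bus, jointly satisfying (1).

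### B. Voltage-Regulated Networks

A *voltage-regulated bus* has input $-I_i$ and obeys

$$V_i=E_ie^{j\theta_i},\qquad M_i\ddot\theta_i+D_i\dot\theta_i=p_i-P_i-K_i\theta_i,\tag{3}$$

where $P_i+jQ_i=V_i\bar I_i$. The constants satisfy $E_i,D_i>0$ and $M_i,K_i\ge0$. We call the bus a *droop bus* if $M_i=0$. The gain $K_i$ feeds back the absolute angle. All three device models in [1] have such a term, which we write with the restoring sign.

**Assumption 1.** All $N\ge2$ device buses obey (3), and the lines between them form a connected graph. All infinite buses have phase zero. A line with series admittance $y_{ik}$ has

$$E_iE_ky_{ik}=g_{ik}-jb_{ik},\qquad b_{ik}>0,\quad g_{ik}\ge0.$$

Shunts are arbitrary. We merge the infinite buses into a node $0$ with $\theta_0=0$, add the weights of parallel lines, and give absent lines weight zero. The *anchoring*

$$\kappa:=\sum_{i\in\mathcal V}(K_i+b_{i0})$$

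is positive. Finally, $\gamma\in(0,\pi/2)$ satisfies $g_{ik}\tan\gamma<b_{ik}$ on every line.

The last condition says that the synchronizing coefficients

$$c_{ik}(t):=b_{ik}\cos t+g_{ik}\sin t$$

are positive for $|t|\le\gamma$. Each $\theta\in\mathbb R^N$ is an operating point for exactly one $p$, so we identify operating points with angle vectors. The *operating envelope* is

$$\Omega_\gamma:=\{\theta\in\mathbb R^N:\ |\theta_i-\theta_k|\le\gamma\text{ on every line}\}.$$

Sums over $k\sim i$ run over the neighbors of $i$, including node $0$.

### C. Problem Statement

We seek (i) the largest envelope that one certificate can cover, (ii) the largest share of scenarios that it can accept beyond that limit, and (iii) a corresponding restriction for general devices (2).

## III. Differential Certificates and Local Characterization

This section defines a class of certificates containing the IODP test and identifies a property shared by the whole class.

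### A. Definition of a Certificate

**Definition 1.** A *certificate* consists of a function $w_i:\mathbb C^2\to\mathbb R$ for each bus and, for each $p_i$, an open region $\mathcal D_i(p_i)$ and a $C^1$ storage function $S_i(x_i,u_i)$, subject to three conditions.

1. For some class-$\mathcal K$ functions $\alpha_1,\alpha_2,\alpha_3$, at every point of $\mathcal D_i(p_i)$ and for every $\dot u_i$,
$$\alpha_1(\|f_i\|)\le S_i\le\alpha_2(\|f_i\|),\qquad \dot S_i\le w_i(\dot V_i,\dot I_i)-\alpha_3(\|f_i\|).\tag{4}$$
For a static bus, this means $S_i=0$ and $w_i(\dot V_i,\dot I_i)\ge0$.
2. For every $v\in\mathbb C^N$,
$$\sum_i w_i\big(v_i,(Yv)_i\big)\le0.\tag{5}$$
3. For every $p$, the Jacobian of $I-YV$ with respect to $u$ is nonsingular on $\prod_i\mathcal D_i(p_i)$.

A local equilibrium is *accepted* if it lies in its region. An operating point is accepted if all its components are.

**Definition 2.** A certificate is of *Krasovskii type* if each $w_i$ is a real quadratic form, $S_i=f_i^{\mathrm T}\Pi_if_i$ with $\Pi_i\succ0$, and, for some $\epsilon_i>0$,

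$$2\,\delta x_i^{\mathrm T}\Pi_i\,\delta f_i\le w_i(\delta V_i,\delta I_i)-\epsilon_i\|\delta x_i\|^2\tag{6}$$

holds throughout the region for all $(\delta x_i,\delta u_i)$. Here $\delta$ denotes a first-order variation at fixed $p_i$.

Taking $\delta x_i=f_i$ and $\delta u_i=\dot u_i$ shows that (6) implies (4). Condition 3 is automatic for (3), since $V$ does not depend on $u=-I$.

**Remark 1.** Conditions 1–2 of [1] correspond to $w_i(v,\iota)=-\operatorname{Re}(\bar v\iota)$. Our condition 3 is their non-singularity assumption, and (6) is their matrix inequality with a general supply. Nonzero IODP indices, bus weights, constant linear changes of port variables, and the supply matrices of [4] are all covered. In Definition 1, $w_i$ need not be quadratic, and everything except $w_i$ may depend on $p_i$. Regions are open because the Lyapunov argument uses a neighborhood of the equilibrium.

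### B. Splicing Local Equilibria

A *splice* is any choice of one accepted local equilibrium per bus. Its components may come from different scenarios, so it need not satisfy (1). It does satisfy (1) after the constant $I^0$ is changed, and Definition 1 does not involve $I^0$. The next lemma exploits this, in the manner of the rectangle argument of communication complexity [13].

**Lemma 1.** At any splice, connect the linearized devices by $\delta I=Y\delta V$.

1. The resulting linear system has no eigenvalue with positive real part.
2. For a Krasovskii-type certificate, it has no nonzero solution $(\delta x,\delta u)$ with $\delta f=0$.

*Proof.* 1) Replace $I^0$ by the value of $I-YV$ at the splice, which thereby becomes an equilibrium. By condition 3, the nearby dynamics reduce to a $C^1$ ordinary differential equation. Its solutions satisfy $\dot I=Y\dot V$, so $S=\sum_iS_i$ is nonincreasing by (4) and (5).

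Suppose an eigenvalue has positive real part. The unstable manifold theorem [14, Ch. IX] gives a solution, different from the equilibrium, that tends to it as $t\to-\infty$. On a half-line where this solution stays in the regions, $S$ is nonnegative, is nonincreasing, and tends to zero at $-\infty$. Hence $S=0$ there, and (4) gives $f=0$. The solution is therefore constant, a contradiction.

2) Summing (6) and using (5) gives $\delta x=0$. Condition 3 then gives $\delta u=0$. ∎

We now specialize to Assumption 1. Put $b_i:=-E_i^2\operatorname{Im}Y_{ii}$ and define the local *stiffness*

$$s_i:=K_i+b_i-Q_i.$$

Since $\delta V_i=jV_i\delta\theta_i$, the right side of (3) has variation

$$q_i=(b_i-s_i)\,\delta\theta_i-\operatorname{Re}(\bar V_i\,\delta I_i).\tag{7}$$

If $\delta I=Y\delta V$, then

$$\operatorname{Re}(\bar V_i\,\delta I_i)=b_i\,\delta\theta_i-\sum_{k\in\mathcal V\setminus\{i\}}c_{ik}(\theta_i-\theta_k)\,\delta\theta_k.$$

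Thus $q=-H\delta\theta$, where

$$H_{ii}=s_i,\qquad H_{ik}=-c_{ik}(\theta_i-\theta_k)\quad(i\ne k).\tag{8}$$

At an operating point, (1) gives $Q_i=b_i-\sum_{k\sim i}c_{ik}(\theta_i-\theta_k)$, so

$$s_i=s_i(\theta):=K_i+\sum_{k\sim i}c_{ik}(\theta_i-\theta_k).\tag{9}$$

In that case we write $H(\theta)$. In a splice, bus $i$ keeps the angle and the stiffness of the scenario it came from.

**Lemma 2.** Under Assumption 1, every splice with angle vector in $\Omega_\gamma$ has $\lambda(H)>0$.

*Proof.* The matrix $H$ is a Z-matrix. Suppose $\lambda(H)\le0$, and replace each $I_i$ by $I_i-j\epsilon V_i/E_i^2$. This preserves $P_i$ and raises $Q_i$ by $\epsilon$. For small $\epsilon>0$ the result is again a splice, with matrix $H'=H-\epsilon\,\mathrm{Id}$ and $\lambda(H')<0$.

Let $M=\operatorname{diag}(M_i)$ and $D=\operatorname{diag}(D_i)$. The function $\lambda(\zeta^2M+\zeta D+H')$ is negative at $\zeta=0$ and positive for large $\zeta$. It therefore vanishes at some $\zeta>0$. This $\zeta$ is an eigenvalue of the linearized system, contrary to Lemma 1. ∎

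### C. Certification of a Single Operating Point

Stability on $\Omega_\gamma$ is classical for droop buses; see, e.g., [15]. The next proposition shows that Definition 1 loses none of these points when they are considered one at a time.

**Proposition 3.** Under Assumption 1 with all $M_i=0$, each $\hat\theta\in\Omega_\gamma$ is exponentially stable and is accepted by some Krasovskii-type certificate.

*Proof.* By (9), $H=H(\hat\theta)$ is an irreducible Z-matrix with row sums $K_i+c_{i0}(\hat\theta_i)\ge0$, not all zero. Choose a positive diagonal $W$ with $WH+H^{\mathrm T}W\succ0$. Then $\delta\theta^{\mathrm T}WD\,\delta\theta$ is a strict Lyapunov function for the linearization.

Let hats denote values at $\hat\theta$. Writing $v/\hat V_i=\nu+j\omega$, define

$$w_i(v,\iota)=W_i\,\omega\big[(b_i-\hat s_i)\omega-\operatorname{Re}(\overline{\hat V_i}\,\iota)\big]-\Lambda\nu^2+\epsilon(|v|^2+|\iota|^2).$$

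Consider the left side of (5) with $\epsilon=0$. On the subspace where all $\nu_i$ vanish, it equals $-\omega^{\mathrm T}WH\omega$ and is negative definite. It is therefore negative definite everywhere for large $\Lambda$, and it remains so for small $\epsilon>0$.

Take $\Pi_i=W_iD_i/2$. By (7), the left side of (6) at the given local equilibrium equals

$$w_i(\delta V_i,\delta I_i)-\epsilon(E_i^2\delta\theta_i^2+|\delta I_i|^2).$$

By continuity, (6) holds in a neighborhood with $\epsilon_i=\epsilon E_i^2/2$. ∎

## IV. Limits of Equilibrium-Set Certification

This section first determines which envelopes admit a common certificate. It then bounds the share of scenarios that can be accepted.

### A. The Exact Envelope

Define the symmetric matrix $\Phi(\gamma)$ by

$$\Phi_{ii}=K_i+\sum_{k\sim i}(b_{ik}\cos\gamma-g_{ik}\sin\gamma),\qquad \Phi_{ik}=-b_{ik}\quad(i\ne k).$$

**Theorem 4.** Let Assumption 1 hold.

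1. If a certificate accepts the $N$ points $-\gamma\mathbf e_1,\dots,-\gamma\mathbf e_N$ of $\Omega_\gamma$, then $\Phi(\gamma)\succ0$.
2. If $\Phi(\gamma)\succ0$, there is $m_0>0$, independent of $M$ and $D$, such that a Krasovskii-type certificate accepts all of $\Omega_\gamma$ whenever $\max_iM_i/D_i^2\le m_0$.

In particular, for droop buses one certificate covers $\Omega_\gamma$ if and only if $\Phi(\gamma)\succ0$.

*Proof.* 1) At the operating point $-\gamma\mathbf e_i$, bus $i$ has angle $-\gamma$ and, by (9), stiffness $\Phi_{ii}$. Splice these $N$ local equilibria. All their angles agree, so (8) gives $H=\Phi(\gamma)$. Lemma 2 shows that this symmetric matrix is positive definite.

2) We use the rotated passivity supply of [5] in differential form, with a separate index at each bus. Choose $\epsilon,\epsilon'>0$ such that $\Phi\succeq4\epsilon\,\mathrm{Id}$ and

$$\epsilon'\sum_iE_i^2|(Yv)_i|^2\le\epsilon\sum_i|v_i|^2/E_i^2\qquad\text{for all }v.$$

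Set

$$w_i(v,\iota)=\operatorname{Im}(\bar v\iota)+(b_i-\Phi_{ii}+3\epsilon)\frac{|v|^2}{E_i^2}+\epsilon'E_i^2|\iota|^2.$$

Since $Y$ is symmetric, $\operatorname{Im}(v^*Yv)=v^*(\operatorname{Im}Y)v$. With $\xi_i=v_i/E_i$, the left side of (5) is thus at most $-\xi^*(\Phi-4\epsilon\,\mathrm{Id})\xi\le0$.

Choose $C>\sup_{i,\theta}|b_i-s_i(\theta)|$ and let

$$\mathcal D_i=\{(x_i,u_i):\ s_i>\Phi_{ii}-\epsilon,\ |b_i-s_i|<C\}.$$

These regions accept $\Omega_\gamma$, because $s_i(\theta)\ge\Phi_{ii}$ there. To verify (6), drop the bus index and put $\chi=\operatorname{Re}(\bar V\delta I)$. We have $\operatorname{Im}(\overline{\delta V}\delta I)=-\chi\,\delta\theta$ and $|\chi|\le E|\delta I|$. Hence (7) gives

$$w(\delta V,\delta I)\ge q\,\delta\theta+2\epsilon\,\delta\theta^2+\epsilon'\chi^2\tag{10}$$

on the region.

If $M=0$, take $\Pi=D/2$. The left side of (6) is then $q\,\delta\theta$, and (10) suffices.

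If $M>0$, let $\omega=\dot\theta$ and define $\Pi$ by

$$\delta x^{\mathrm T}\Pi\,\delta x=\frac{(D\delta\theta+M\delta\omega)^2+(M\delta\omega)^2}{2D}.$$

The left side of (6) becomes

$$q\,\delta\theta+\frac{2M}{D}q\,\delta\omega-M\delta\omega^2\le q\,\delta\theta+\frac{2M}{D^2}q^2-\frac M2\delta\omega^2.$$

Also $q^2\le2C^2\delta\theta^2+2\chi^2$. With $m_0=\frac14\min\{\epsilon/C^2,\epsilon'\}$, inequality (10) bounds the last display by $w-\epsilon\,\delta\theta^2-\frac M2\delta\omega^2$. This proves (6). ∎

For droop buses, a quadratic supply and a constant Krasovskii matrix are therefore already optimal for covering an envelope. The criterion has two explicit consequences. Write $d_i=\sum_{k\sim i}b_{ik}$.

**Proposition 5.** Let Assumption 1 hold with all $M_i=0$.

1. Suppose all $K_i=0$ and $g_{ik}=b_{ik}\tan\psi$ with $\psi\in[0,\pi/2)$. Let $\rho$ be the spectral radius of $(b_{ik}/d_i)_{i,k\in\mathcal V}$. One certificate covers $\Omega_\gamma$ if and only if
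$$\gamma<\gamma^*:=\arccos(\rho\cos\psi)-\psi.\tag{11}$$
For the path $0,1,\dots,N$ with equal weights, $\rho=\cos\frac{\pi}{2N}$.
2. In general, covering $\Omega_\gamma$ requires
$$\kappa>\Gamma:=2\sum_{\{i,k\}\subset\mathcal V}\big[b_{ik}(1-\cos\gamma)+g_{ik}\sin\gamma\big].\tag{12}$$
Without infinite buses, $\Gamma$ is exactly the infimum of $\sum_iK_i$ over the gains that permit a covering certificate.

*Proof.* 1) Here $\Phi_{ii}=d_i\cos(\gamma+\psi)/\cos\psi$. Congruence by $\operatorname{diag}(d_i^{-1/2})$ shows that $\Phi\succ0$ exactly when $\cos(\gamma+\psi)>\rho\cos\psi$. On the path, $\big(\sin\frac{\pi i}{2N}\big)_i$ is a positive eigenvector with eigenvalue $\cos\frac\pi{2N}$.

2) Necessity follows from $\mathbf 1^{\mathrm T}\Phi\mathbf 1\le\kappa-\Gamma$. Conversely, $\Phi$ is strictly diagonally dominant with positive diagonal whenever

$$K_i>\sum_{k\sim i}\big[b_{ik}(1-\cos\gamma)+g_{ik}\sin\gamma\big]\quad\text{for all }i.\tag{13}$$

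Without infinite buses, the right sides sum to $\Gamma$. ∎

### B. Random Scenarios on Lossy Networks

A certificate might miss a few extreme points and still accept nearly every scenario. We now exclude this possibility for weakly anchored networks. The *acceptance probability* is the supremum of the probabilities of compact sets of accepted points. It is the usual probability whenever the accepted set is measurable.

**Assumption 2.** Each device bus has at most $\Delta$ lines, and $1\le b_{ik}\le\bar b$ on every line. The angle vector is uniformly distributed on the cube $[-\gamma/2,\gamma/2]^N\subset\Omega_\gamma$.

**Theorem 6.** Under Assumptions 1–2, there is $c_0=c_0(\Delta,\bar b,\gamma)>0$ such that, if $\kappa\le c_0N$, every certificate has acceptance probability at most $e^{-c_0N}$.

*Proof.* Let $\sigma=(1-\cos(\gamma/4))/2$, and choose $\epsilon\in(0,\gamma/4]$ with $\cos\epsilon-\cot\gamma\sin\epsilon\ge1-\sigma$. Within the cube, consider the events

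$$\mathcal B_i=\{\theta_i\le-\gamma/2+\epsilon,\ \ \theta_k\ge0\text{ for all }k\sim i\}.$$

Each has probability at least $\pi_0=2^{-\Delta}\epsilon/\gamma$. On $\mathcal B_i$, we have $\theta_i-\theta_k\in[-\gamma,-\gamma/4]$ for all $k\sim i$. Thus $s_i(\theta)\le K_i+(1-2\sigma)d_i$.

Let $U$ be the set of buses $i$ for which $\mathcal B_i$ contains an accepted point. We claim that

$$\sigma|U|\le\kappa+\Delta\bar b\,(N-|U|).\tag{14}$$

Assume $U\ne\emptyset$, as the claim is otherwise trivial. Form a splice by taking each bus $i\in U$ from an accepted point in $\mathcal B_i$, and the other buses from any accepted point of the cube. Its angle vector lies in the cube, so $\lambda(H)>0$ by Lemma 2.

The angles on $U$ differ by at most $\epsilon$. The principal submatrix $H_{UU}$ is therefore entrywise at most the symmetric Z-matrix

$$\tilde H_{ii}=K_i+(1-2\sigma)d_i,\qquad\tilde H_{ik}=-(1-\sigma)b_{ik}.$$

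Hence $\lambda(\tilde H)\ge\lambda(H_{UU})\ge\lambda(H)>0$, and

$$0<\mathbf 1^{\mathrm T}\tilde H\mathbf 1\le\kappa-\sigma\sum_{i\in U}d_i+\sum_{i\in U,\ k\in\mathcal V\setminus U}b_{ik}.$$

Since $d_i\ge1$, this proves (14).

If $\kappa\le\sigma N/2$, then (14) gives $N-|U|\ge\sigma N/(2\Delta\bar b+2\sigma)$. Among the buses outside $U$, greedily select at least $(N-|U|)/(\Delta^2+1)$ whose closed neighborhoods in $\mathcal V$ are disjoint. Their events $\mathcal B_i$ are independent, and every accepted point avoids all of them. The theorem follows with

$$c_0=\frac{\pi_0\,\sigma}{2(\Delta\bar b+\sigma)(\Delta^2+1)}\le\frac\sigma2.\qquad∎$$

The linear order of the anchoring is sharp for droop buses. The gains $K_i=\Delta\bar b$ satisfy (13), so they permit acceptance probability one.

### C. Random Scenarios on Lossless Networks

For lossless lines the restriction is stronger. On an accepted set, the stiffness of each bus must be nearly a function of that bus's own angle. The next lemma converts this into a probability bound. For $\phi\in\mathbb R^N$, put $\phi_0=0$ and

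$$\mathcal E(\phi):=\sum_iK_i\phi_i^2+\sum_{\text{lines }\{i,k\}}b_{ik}(\phi_i-\phi_k)^2.$$

Call lines $(i_1,k_1),\dots,(i_m,k_m)$ within $\mathcal V$ a *forcing sequence* if $k_t$ is neither equal nor adjacent to any of $i_1,\dots,i_{t-1}$. The idea is borrowed from zero forcing in graphs [16]. The $i_t$ are then distinct, and so are the $k_t$.

**Lemma 7.** Let Assumption 1 hold with all $g_{ik}=0$, and fix a forcing sequence. Let $\theta$ be random in $\Omega_\gamma$. Suppose that, for each $t$, the conditional density of $\theta_{k_t}$ given all coordinates except $\theta_{k_t},\dots,\theta_{k_m}$ is at most $\mu$. Then, for every positive vector $\phi$, every certificate has acceptance probability at most

$$\prod_{t=1}^m\frac{\pi\mu}{\phi_{i_t}}\sqrt{\frac{2e\,\mathcal E(\phi)}{m\,b_{i_tk_t}}}.\tag{15}$$

*Proof.* Let $\Theta\subset\Omega_\gamma$ be a compact set of accepted points. Define

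$$\ell_i(\tau)=\min\{s_i(\theta'):\theta'\in\Theta,\ \theta'_i=\tau\},\qquad\eta_i(\theta)=s_i(\theta)-\ell_i(\theta_i),$$

with $\min\emptyset=+\infty$. Each $\ell_i$ is lower semicontinuous, hence measurable.

Fix $\theta\in\Theta$, so that all $\eta_i(\theta)\ge0$. For each $i$, take bus $i$ from a point attaining $\ell_i(\theta_i)$. This splice has angle vector $\theta$ and the symmetric matrix $H(\theta)-\operatorname{diag}(\eta_i(\theta))$. Lemma 2 gives

$$\sum_i\phi_i^2\eta_i(\theta)\le\phi^{\mathrm T}H(\theta)\phi\le\mathcal E(\phi).\tag{16}$$

For $\beta>0$, define $X_t=\exp(-\beta\phi_{i_t}^2\eta_{i_t})$ where $\eta_{i_t}\ge0$, and $X_t=0$ elsewhere. By (16),

$$\Pr(\theta\in\Theta)\le e^{\beta\mathcal E(\phi)}\,\mathbb E\prod_{t=1}^mX_t.\tag{17}$$

As a function of $\tau=\theta_{k_t}-\theta_{i_t}$ with the other coordinates fixed, $\eta_{i_t}$ is $b\cos\tau$ plus a constant, where $b=b_{i_tk_t}$. For $0\le\tau\le\tau'\le\pi/2$, the inequality $\sin x\ge2x/\pi$ gives

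$$\cos\tau-\cos\tau'\ge(\tau'-\tau)^2/\pi.$$

The set $\{|\tau|\le\pi/2:\ 0\le\eta_{i_t}\le h\}$ therefore has length at most $2\sqrt{\pi h/b}$. With $a=\beta\phi_{i_t}^2$, we obtain

$$\int_{-\pi/2}^{\pi/2}X_t\,d\tau\le\int_0^\infty ae^{-ah}\,2\sqrt{\pi h/b}\,dh=\frac{\pi}{\sqrt{ab}}.$$

By the forcing property, $X_t$ does not depend on $\theta_{k_{t+1}},\dots,\theta_{k_m}$. We may thus integrate (17) successively over $\theta_{k_m},\dots,\theta_{k_1}$. Step $t$ contributes a factor of at most $\pi\mu/(\phi_{i_t}\sqrt{\beta b_{i_tk_t}})$. Choosing $\beta=m/(2\mathcal E(\phi))$ yields (15). ∎

**Theorem 8.** Let Assumption 1 hold with all $g_{ik}=0$. Let $F$ be the supremum of the acceptance probability over all certificates.

1. Under Assumption 2, with $m=\lceil(N-1)/\Delta\rceil$,
$$F\le\Big(\frac{54\,\kappa}{m\gamma^2}\Big)^{m/2}.$$
If all $M_i=0$ and some line meets an infinite bus, then also $F\ge\min\{1,(\gamma N\sqrt{\Delta\bar b})^{-N}\}$. In that case $F=N^{-\Theta(N)}$ for fixed $\Delta,\bar b,\gamma$ and bounded $\kappa$.
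2. For droop buses on the path $0,1,\dots,N$, with unit weights, all $K_i=0$, and $\theta$ uniform on $\Omega_\gamma$,
$$\min\Big\{1,\Big(\frac{\pi}{2\gamma N}\Big)^N\Big\}\le F\le\Big(\frac{10}{\gamma(N-1)}\Big)^{N-1}.\tag{18}$$

*Proof.* 1) Start with one marked bus. While unmarked buses remain, choose a line from a marked $i_t$ to an unmarked $k_t$, and mark all neighbors of $i_t$ in $\mathcal V$. This produces a forcing sequence. Each step marks at most $\Delta$ buses, so there are at least $m$ steps. Apply Lemma 7 to the first $m$, with $\mu=1/\gamma$ and $\phi=\mathbf 1$. The upper bound follows from $\mathcal E(\mathbf 1)=\kappa$ and $2e\pi^2<54$.

For the lower bound, Cauchy–Schwarz along a path to node $0$ gives $\phi_i^2\le N\mathcal E(\phi)$. Hence $\mathcal E(\phi)\ge\|\phi\|^2/N^2$. For $\gamma'=\min\{\gamma,1/(N\sqrt{\Delta\bar b})\}$,

$$\phi^{\mathrm T}\Phi(\gamma')\phi=\mathcal E(\phi)-(1-\cos\gamma')\sum_id_i\phi_i^2\ge\frac{\|\phi\|^2}{2N^2}.$$

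By Theorem 4, one certificate accepts $[-\gamma'/2,\gamma'/2]^N$, which has probability $(\gamma'/\gamma)^N$.

2) The line angles are independent and uniform on $[-\gamma,\gamma]$. Apply Lemma 7 with $m=N-1$, $(i_t,k_t)=(t,t+1)$, $\mu=1/(2\gamma)$, and $\phi_i=\min\{i,m\}$. Then $\mathcal E(\phi)=m$, and (15) equals

$$\frac1{m!}\Big(\frac{\pi\sqrt{2e}}{2\gamma}\Big)^m.$$

Now use $m!\ge(m/e)^m$ and $\pi e\sqrt{2e}/2<10$. For the lower bound, Proposition 5 covers $\Omega_{\gamma'}$ for every $\gamma'<\pi/(2N)$, and $\Omega_{\gamma'}$ has volume $(2\gamma')^N$. ∎

Storing several certificates helps little. For fixed $\gamma$, covering the feeder's envelope by measurable accepted sets requires at least $1/F=N^{(1-o(1))N}$ certificates.

## V. Arbitrary Devices and Passivation Control

This section drops Assumptions 1–2. The devices may be any systems (2), including their controllers, and $Y$ may be any complex symmetric matrix.

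### A. Certified Admittance Regions

Fix biases $V^c,I^c\in\mathbb C^N$, possibly zero.

**Definition 3.** A number $a\in\mathbb C$ belongs to $\mathcal A_i$ if there are $E>0$ and a $C^1$ curve $z_i(\tau)$, $\tau\in\mathbb R$, of accepted local equilibria with constant $p_i$, along which

$$V_i-V_i^c=Ee^{j\tau},\qquad I_i-I_i^c=aEe^{j\tau}.$$

For zero biases, $a=(P_i-jQ_i)/|V_i|^2$. Thus $\mathcal A_i$ is the range of normalized powers that are accepted at every absolute phase.

**Remark 2.** Suppose that rotating the ports of a device amounts to shifting an angle state, as for the machine models of [1] without angle feedback. The supply defined by IODP indices is rotation invariant, so the region defined by (6) is also invariant. Each accepted local equilibrium then comes with a whole circle of them. The I/O transformation of [1] with scalar blocks commutes with rotations, and its bias terms move the center of this circle to $(V_i^c,I_i^c)$.

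### B. A Bound on the Regions and the Bias

**Theorem 9.** Consider a Krasovskii-type certificate for which each $\mathcal A_i$ contains the closed disc with center $a_i$ and radius $r_i\ge0$. Let $A=Y-\operatorname{diag}(a_i)$ and $R=\operatorname{diag}(r_i)$. Then $A$ is invertible and

$$\|R^{1/2}A^{-1}R^{1/2}\|<1.\tag{19}$$

If all $r_i=r>0$ and an operating point satisfies $I_i-I_i^c=a_i(V_i-V_i^c)$ for all $i$, then

$$r\,\|V-V^c\|\le\|I^c-YV^c-I^0\|.\tag{20}$$

*Proof.* We first show that $Y-\operatorname{diag}(a_i')$ is invertible whenever all $a_i'\in\mathcal A_i$. Suppose $v\ne0$ lies in its kernel. On the curve for $a'_i$, choose real $\tau_i,t_i$ with $v_i=t_i\,jEe^{j\tau_i}$. At the splice $(z_i(\tau_i))_i$, consider the variations $t_i\,dz_i/d\tau$. They satisfy

$$\delta f_i=0,\qquad\delta V_i=v_i,\qquad\delta I_i=a_i'v_i=(Yv)_i,$$

contrary to part 2 of Lemma 1. In particular, $A$ is invertible.

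Next we use reciprocity, as in the structured singular value of symmetric matrices [17]. The matrix $Z=R^{1/2}A^{-1}R^{1/2}$ is complex symmetric. By Takagi's factorization [18], $Z=U\Sigma U^{\mathrm T}$ with $U$ unitary and $\Sigma$ the diagonal matrix of singular values. Hence some $\xi\ne0$ satisfies $Z\xi=\|Z\|\bar\xi$.

Suppose $\|Z\|\ge1$, and put $v=A^{-1}R^{1/2}\xi$. Then $R^{1/2}v=\|Z\|\bar\xi$, so $v\ne0$ and $(Av)_i=r_i\bar v_i/\|Z\|$. Define

$$a_i'=a_i+\frac{r_i\bar v_i}{\|Z\|\,v_i}\quad\text{if }v_i\ne0,\qquad a_i'=a_i\quad\text{otherwise}.$$

Each $a_i'$ lies in its disc, and $(Y-\operatorname{diag}(a'_i))v=0$. This contradiction proves (19).

For equal radii, (19) says that the smallest singular value of $A$ exceeds $r$. Since (1) gives $A(V-V^c)=I^c-YV^c-I^0$, inequality (20) follows. ∎

With unit voltage magnitudes and zero biases, (20) reads $r\le\|I^0\|/\sqrt N$. A fixed connection to an infinite bus therefore supports only a vanishing common radius. With no infinite bus and $V^c=0$, the root-mean-square bias current must be at least $r$. For rotationally symmetric devices, the bias terms thus limit the certified range as well as setting the steady state.

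**Example 1.** The constant in (19) is sharp, as the certificate of [5] shows. Let $Y=e^{-j\varphi}L$ with $L$ real and positive definite, and let $\dot V_i=e^{j\varphi}(p_iV_i-I_i)$ with $p_i\in\mathbb C$. Take $\Pi_i=\mathrm{Id}/2$ and

$$w_i(v,\iota)=\lambda_{\min}(L)|v|^2-\operatorname{Re}(e^{j\varphi}\bar v\iota).$$

Then (5) holds, and (6) holds globally whenever $|p_i|<\lambda_{\min}(L)$. With zero biases and $a_i=0$, every radius $r<1/\|Y^{-1}\|$ is attained.

## VI. Case Study

This section evaluates the closed-form results on the path $0,1,\dots,N$ of droop buses, with $b_{ik}=1$ and $K_i=0$.

### A. Two Incompatible Operating Points

Take $N=2$, lossless lines, and $\gamma=60^\circ$. The matrices $H$ of the operating points $(-60^\circ,0)$ and $(0,-60^\circ)$, and of the splice used in Theorem 4, are respectively

$$\begin{bmatrix}1&-\frac12\\-\frac12&\frac12\end{bmatrix},\qquad\begin{bmatrix}\frac32&-\frac12\\-\frac12&\frac12\end{bmatrix},\qquad\begin{bmatrix}1&-1\\-1&\frac12\end{bmatrix}.$$

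The first two are positive definite, while the third has determinant $-\frac12$. Each point has a certificate, but no certificate accepts both.

### B. Dependence on System Size

Table I evaluates (11) and (18). For every $N$, all points of $\Omega_\gamma$ are stable when $\gamma<90^\circ$ in the lossless case, and when $\gamma<\arctan10\approx84.3^\circ$ for $R/X=0.1$.

**Table I. Limits over all certificates on a uniform feeder**

| $N$ | $\gamma^*$, lossless | $\gamma^*$, $R/X=0.1$ | Best accepted fraction of $\Omega_{30^\circ}$, lossless |
|---|---|---|---|
| 2 | $45^\circ$ | $39.6^\circ$ | $1$ |
| 39 | $2.31^\circ$ | $0.45^\circ$ | $<10^{-11}$ |
| 100 | $0.90^\circ$ | $0.070^\circ$ | $<10^{-70}$ |

Losses change the order of the limit. Formula (11) gives $\gamma^*=\pi/(2N)$ for $\psi=0$, but $\gamma^*\sim\pi^2\cot\psi/(8N^2)$ for fixed $\psi>0$.

These values do not conflict with the experiments in [1], whose devices use absolute angles and whose controller allows biases. For the networks treated here, our results show that distributed anchoring of this kind is necessary for such performance to persist as $N$ grows.

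## VII. Conclusion

A certificate built from DQ differentials cannot detect constant current offsets, so it must tolerate every splice of the local equilibria it accepts. For voltage-regulated droop networks, this determines the certifiable line-angle envelope exactly. With bounded degrees and comparable susceptances, it also makes the accepted share of uniformly drawn scenarios exponentially small unless the anchoring is of order $N$. For arbitrary devices, it bounds the rotation-invariant regions of Krasovskii-type certificates.

The upper bounds in Section IV hold for any inertia, but the exact envelope for large inertia remains open. The bounds do not apply to criteria that use the nonlinear power-flow equations, such as those in [10], [11]. For lossless droop buses, for instance, $\frac12\sum_iD_i\dot\theta_i^2$ has derivative $-\dot\theta^{\mathrm T}H(\theta)\dot\theta\le0$ throughout $\Omega_\gamma$. Extending equilibrium-set certification to large, weakly anchored grids therefore calls for network information beyond the relation $\dot I=Y\dot V$.
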